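\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B^\lambda_\Omega}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sharp bounds for the zeros of the $SE(2)$-Bargmann transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At all but countably many orientations, the $SE(2)$-Bargmann transform of a nonzero state in $L^2(S^1)$ has at least $(\frac2\pi(1-\cos\alpha)-o(1))\Omega R$ vortices, counted with multiplicity, in the disc of radius $R$. Here $\Omega$ is the wave number, and $4\alpha$ is the measure of the set where the state or its antipodal reflection is nonzero. The constant is optimal for every $\alpha$, and at full aperture it is attained by the minimal uncertainty state. We also determine how singular a state must be for its transform to have no zero on the group. Fourier coefficients of size $o(|n|^{-1/2})$ force a zero, while an explicit state with coefficients $O(|n|^{-1/2})$ has none.
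\end{abstract}

\section{Introduction}

Barbieri, Citti, Sanguinetti and Sarti \cite{BCSS} constructed a coherent state transform for the Euclidean group $SE(2)$ from the minimizers of its uncertainty principle. They described its range as a space of CR functions, identified it with a restriction of the classical Bargmann transform, and used it to model activity in the primary visual cortex; see also \cite{BC}. This paper examines how far the analogy with the classical transform extends to zeros. For the Heisenberg group the Bargmann transform of a coherent state never vanishes, and the absence of zeros characterizes Gaussians. This is the basis of Hudson's theorem \cite{Hud}; other windows with zero-free transforms are studied in \cite{GJM}.

At a fixed orientation the $SE(2)$-Bargmann transform is a complex solution of the Helmholtz equation, and its zeros of nonzero winding number are known as vortices, or dislocations. The results on their number that we are aware of concern random or particular waves. An isotropic complex Gaussian wave has on average $\pi$ vortices per squared wavelength \cite{BD,WG}. Enciso, Peralta-Salas and Romaniega \cite{EPR} count critical points of real Gaussian waves, and find that the growth with the radius drops from quadratic to linear as the Fourier density becomes smoother. Berry \cite{Berry} analyses the dislocations of nonparaxial versions of the Gaussian beam, and Andrejic and Lekner \cite{AL} discuss the topology of zeros in focal regions.

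Our first result requires neither randomness nor smoothness. Let $\Phi\in L^2(S^1)$, and let $4\alpha$ be the measure of the set where $\Phi(\vp)$ or $\Phi(\vp+\pi)$ is nonzero. We prove that, for all but countably many orientations $\theta$, the number $N_\theta(R)$ of vortices in the disc of radius $R$, counted with multiplicity, satisfies
\[
\liminf_{R\to\infty}\frac{N_\theta(R)}{R}\ \ge\ \frac{2\Omega}{\pi}(1-\cos\alpha),
\]
and that the constant is optimal for each $\alpha$. The minimal uncertainty state attains it for $\alpha=\pi/2$. So, among states that are nonzero almost everywhere, it has asymptotically the fewest vortices at almost every orientation, although it has infinitely many.

Our second result measures how far one must go outside $L^2(S^1)$ to remove all zeros. If the transform of a distribution $\Phi$ vanishes nowhere on $SE(2)$, then $\sum_{|n|\le M}n^2|\hat\Phi(n)|^2\ge cM^2$ for some $c>0$ and all large $M$. This order is attained by $e^{b\cos\vp}(|\sin\vp|^{-1/2}-\ep)$, whose transform has no zeros when $\ep>0$ is small and $b$ is large.

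Both lower bounds come from the same observation. On large scales the phase of a wave cannot vary faster than that of a plane wave. It does vary at exactly that rate along the rays on which energy enters or leaves. Without vortices these two facts are compatible only if all the rays lie on one line. The first fact is a form of the classical bound for the density of zeros of functions of exponential type \cite{Koo}. The zero-free example starts from a parabolic wave \cite{BGC} and uses an imaginary translation, a device familiar from the theory of beams \cite{Des}.

The paper is arranged in the following way. In Section \ref{sec:zeros} we study the phase at large scale and deduce the vortex count (Theorem \ref{th:count} and Corollary \ref{cor:count}), whose optimality is Proposition \ref{prop:sharp}. Theorems \ref{th:threshold} and \ref{th:example} then give the threshold for zero-free transforms. Section \ref{sec:model} treats the cortical model of \cite{BCSS} with deterministic phases.

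\section{Zeros of the coherent state transform}\label{sec:zeros}

\subsection{The transform and its vortices}

We fix $\lambda,\Omega>0$ and write $\kappa=\lambda\Omega$, $e_\vp=(\cos\vp,\sin\vp)$ and $B_R=\{q\in\R^2:|q|<R\}$.

\begin{defi}
For a distribution $\Phi=\sum\hat\Phi(n)e^{in\vp}$ on $S^1$ let
\[
E\Phi(v)=\int_{S^1}e^{iv\cdot e_\vp}\Phi(\vp)\,d\vp,\qquad v\in\C^2 .
\]
Up to a normalizing constant, the $SE(2)$-Bargmann transform of \cite{BCSS} is
\[
\B\Phi(q,\theta)=E\big(e^{\kappa\cos(\cdot-\theta)}\Phi\big)(\Omega q)=E\Phi(\Omega q-i\kappa e_\theta).
\]
\end{defi}

The function $z=E\Phi$ is entire, solves $\Delta z+z=0$, and satisfies
\begin{equation}\label{eq:PW}
|z(v)|\le C(1+|v|)^ke^{|\im v|}
\end{equation}
for some $C$ and $k$. On $\R^2$ its current $\im(\bar z\nabla z)$ is divergence free.

For $\Phi\neq0$ let $V=\im(\nabla z/z)$ be the gradient of the phase. It is defined almost everywhere, and it is locally integrable by (\ref{eq:jensen}) below. Near any point we can divide $\re z$ and $\im z$ by their greatest common divisor as real analytic germs. This leaves $V$ unchanged and makes the zeros isolated. Hence
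\[
\curl V=2\pi\sum_j d_j\delta_{q_j},
\]
where the $q_j$ form a discrete set of zeros of $z$ and the $d_j$ are nonzero integers. At an isolated zero, $d_j$ is the winding number.

\begin{defi}
The points $q_j$ are the vortices of $z$, and $N(R)=\sum_{|q_j|<R}|d_j|$. We write $N_\theta(R)$ for the same count for $q\mapsto\B\Phi(q,\theta)$.
\end{defi}

We will use two classical facts \cite{AH} about $\Phi\in L^2(S^1)$. The first is
\begin{equation}\label{eq:AH}
\int_{B_R}|E\Phi|^2\,dq\le CR\,\|\Phi\|_{L^2}^2 .
\end{equation}
The second concerns the far field. In polar coordinates $q=re_\vp$, put
\begin{equation}\label{eq:P}
P(r,\vp)=\sqrt{2\pi}\,\big(\Phi(\vp)e^{i(r-\pi/4)}+\Phi(\vp+\pi)e^{-i(r-\pi/4)}\big).
\end{equation}
Then
\begin{equation}\label{eq:far}
\frac1R\int_0^R\!\!\int_{S^1}\big(|r^{1/2}z-P|^2+|r^{1/2}z_r-P_r|^2\big)\,d\vp\,dr\longrightarrow0 .
\end{equation}
This is stationary phase for smooth $\Phi$, and extends to $L^2$ by (\ref{eq:AH}).

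\subsection{The phase at large scale}

Set $V_R(\xi)=V(R\xi)$.

\begin{lem}\label{lem:speed}
Let $\Phi$ be a nonzero distribution. For every unit vector $e$ and every continuous $\chi\ge0$ with compact support,
\[
\limsup_{R\to\infty}\int\chi\,|e\cdot V_R|\,d\xi\le\int\chi\,d\xi .
\]
Consequently every sequence $R\to\infty$ has a subsequence along which $V_R$ converges, in the sense of measures, to a vector field $V_\infty$ with $|V_\infty|\le1$.
\end{lem}

\begin{proof}
Choose $q_0$ with $z(q_0)\ne0$. By (\ref{eq:PW}) the functions $e^{it}(t+i)^{-k}z(q_0+te_\vp)$ are bounded in $\im t\ge0$, uniformly in $\vp$. Their moduli are uniformly bounded below at $t=it_0$ if $t_0>0$ is small. The Poisson inequality for the logarithm of a bounded holomorphic function gives
\[
\int_\R\big|\log|z(q_0+te_\vp)|\big|\,\frac{dt}{1+t^2}\le C .
\]
Integrating in $\vp$ shows that $(1+|q|)^{-3}\log|z|$ is integrable on $\R^2$. By dominated convergence,
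\begin{equation}\label{eq:log}
\int_{B_R}\big|\log|z|\big|\,dq=o(R^3).
\end{equation}

Now let $F\not\equiv0$ be an entire function of one variable, with $|F(t)|\le Ke^{|\im t|}$ within distance $2\rho$ of an interval $[a,b]$. Let $F_\beta$ be the entire function equal to $\im(e^{-i\beta}F)$ on $\R$. It obeys the same bound, and vanishes identically for at most one $\beta\in[0,\pi)$. If $t_1,\dots,t_{n_\beta}$ are its zeros in $[a,b]$, Jensen's formula gives, for $t\in[a-\rho,b+\rho]$,
\[
\sum_j\log^+\frac{\rho}{|t-t_j|}\le\frac{2\rho}{\pi}+\log\frac{K}{|F_\beta(t)|}.
\]
The integral of the left side in $t$ is $2\rho n_\beta$. Moreover $\int_a^b|\im(F'/F)|\le\int_0^\pi n_\beta\,d\beta$, since $F_\beta$ vanishes whenever $\arg F=\beta$ modulo $\pi$. Integrating in $t$ and $\beta$, and using $\int_0^\pi\log\sin\beta\,d\beta=-\pi\log2$, we obtain
\begin{equation}\label{eq:jensen}
\int_a^b\Big|\im\frac{F'}{F}\Big|\,dt\le b-a+2\rho+\frac{\pi}{2\rho}\int_{a-\rho}^{b+\rho}\log\frac{2K}{|F|}\,dt .
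\end{equation}

Let $Q$ be a rectangle with a side parallel to $e$. Apply (\ref{eq:jensen}) to $z$ on the segments of $RQ$ parallel to $e$, with $\rho=\ep R$ and $K=CR^k$, and integrate over these segments. By (\ref{eq:log}),
\[
\limsup_{R\to\infty}\int_Q|e\cdot V_R|\,d\xi\le|Q|+C_Q\,\ep .
\]
Let $\ep\to0$ and approximate $\chi$ from above by step functions.
\end{proof}

For a square integrable state we can identify the limit on the cone over
\[
S=\{\vp:\ |\Phi(\vp)|>|\Phi(\vp+\pi)|\}
\]
and on the opposite cone. Note that $|S|\le\pi$.

\begin{lem}\label{lem:limit}
Let $0\ne\Phi\in L^2(S^1)$. Every limit $V_\infty$ satisfies, almost everywhere, $V_\infty(re_\vp)=e_\vp$ for $\vp\in S$ and $V_\infty(re_\vp)=-e_\vp$ for $\vp\in S+\pi$.
\end{lem}

\begin{proof}
Along a further subsequence the positive and negative parts of $e_\vp\cdot V_R$ converge to measures $\nu_\pm$ on $\R^2\setminus\{0\}$. Lemma \ref{lem:speed} and a fine partition of unity give $\nu_++\nu_-\le d\xi$.

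Let $S_l\subset S$ be the set where $|\Phi(\vp+\pi)|+1/l<|\Phi(\vp)|<l$. For $\vp\in S_l$, $|P|$ is bounded below, and $\im(P_r/P)$ is bounded, positive and periodic in $r$ with mean $1$. By (\ref{eq:far}), the difference $e_\vp\cdot V_R(\xi)-\im(P_r/P)(R|\xi|,\vp)$ tends to zero locally in measure on the cone over $S_l$. Hence $\nu_+\ge d\xi$ on that cone for every $l$, and so on the cone over $S$. There we must have $\nu_+=d\xi$ and $\nu_-=0$, that is, $e_\vp\cdot V_\infty=1$. Since $|V_\infty|\le1$, this means $V_\infty=e_\vp$. The set $S+\pi$ is treated in the same way.
\end{proof}

\subsection{The least number of vortices}

\begin{theo}\label{th:count}
Let $0\neq\Phi\in L^2(S^1)$. The vortices of $E\Phi$ satisfy
\[
\liminf_{R\to\infty}\frac{N(R)}{R}\ \ge\ \frac2\pi\Big(1-\cos\frac{|S|}{2}\Big).
\]
\end{theo}

\begin{proof}
We may assume that $|S|>0$ and that the lower limit is finite. Take a limit $V_\infty$ along a sequence that realizes it. Since $\curl V_R$ has total variation $2\pi N(R)/R$ in $B_1$,
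\begin{equation}\label{eq:lsc}
|\curl V_\infty|(B_1)\le2\pi\liminf_{R\to\infty} N(R)/R .
\end{equation}
We bound the left side from below by averaging circulations. The loops leave the origin along a ray of $S$ and return along a ray of $S+\pi$. In between they follow circles where $V_\infty$ is known to be radial, and pieces of a straight chord elsewhere.

After a rotation, $0$ is a density point of $S$. Choose compact sets of positive measure $A_1\subset S\cap(0,\frac\pi2)$ and $A_2\subset(S+\pi)\cap(\frac\pi2,\pi)$, and put
\[
h(\vp)=\frac{|A_1\cap(0,\vp)|}{|A_1|}-\frac{|A_2\cap(0,\vp)|}{|A_2|}\in[0,1],\qquad 0\le\vp\le\pi .
\]
The set $D=(0,\pi)\setminus(S\cup(S+\pi))$ has measure $2\delta$, where $\delta=(\pi-|S|)/2<\pi/2$. Define
\[
\tau(\vp)=|D\cap(0,\vp)|-\delta,\qquad \rho=\frac{\cos\delta}{\cos\tau},\qquad \ell=\cos\delta\,\tan\tau .
\]
Since $|\tau|\le\delta$, we have $\rho\le1$ and $\rho\pm\ell\ge1-\sin\delta$.

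Let $V^r$ and $V^\vp$ be the radial and tangential components of $V_\infty$. Almost everywhere on $D$ we have $\ell'=(\rho^2+\rho'^2)^{1/2}$. Almost everywhere off $D$ we have $\rho'=\ell'=0$, and also $V^\vp=0$ by Lemma \ref{lem:limit}. In both cases
\begin{equation}\label{eq:calib}
|\rho'V^r+\rho V^\vp|\le\ell' .
\end{equation}

Take $g\in C_c^\infty(0,1)$ with $0\le g\le1$, and let $\zeta=h(\vp)g(r/\rho(\vp))$. This is a Lipschitz function with values in $[0,1]$ and compact support in the open upper half disc $B_1^+$. Substituting $r=s\rho(\vp)$, we get
\begin{align*}
|\curl V_\infty|(B_1^+)&\ge\iint\big(V^r\zeta_\vp-rV^\vp\zeta_r\big)\,dr\,d\vp\\
&=\iint\Big(g(s)\,\rho\,h'V^r-sg'(s)\,h\,(\rho'V^r+\rho V^\vp)\Big)\,ds\,d\vp .
\end{align*}
By Lemma \ref{lem:limit}, $h'V^r=|h'|$. Let $g$ approach the indicator function of $(0,1)$ in such a way that $\int g\to1$ and $\int s|g'|\to1$. By (\ref{eq:calib}) and $\int h\ell'=-\int h'\ell$,
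\[
|\curl V_\infty|(B_1^+)\ge\frac1{|A_1|}\int_{A_1}(\rho+\ell)+\frac1{|A_2|}\int_{A_2}(\rho-\ell)\ge2(1-\sin\delta).
\]
The lower half disc contributes as much, by the same argument with signs reversed. Since $\sin\delta=\cos(|S|/2)$, the claim follows from (\ref{eq:lsc}).
\end{proof}

\begin{rem}
If $|S|=\pi$, Lemma \ref{lem:limit} determines $V_\infty$, and (\ref{eq:lsc}) gives $\liminf N(R)/R\ge\mathrm{Var}(1_S)/\pi$, where $\mathrm{Var}$ is the essential variation. In this case equality in Theorem \ref{th:count} forces $S$ to be a half circle. Moreover $N(R)/R\to\infty$ unless $S$ is a finite union of arcs. Both statements hold up to null sets.
\end{rem}

Theorem \ref{th:count} says nothing when $S$ is null. For the $SE(2)$-Bargmann transform this can happen at only one orientation.

\begin{cor}\label{cor:count}
Let $0\ne\Phi\in L^2(S^1)$, and let $4\alpha$ be the measure of the set $L=\{\vp:|\Phi(\vp)|+|\Phi(\vp+\pi)|>0\}$. For all but countably many $\theta$,
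\begin{equation}\label{eq:main}
\liminf_{R\to\infty}\frac{N_\theta(R)}{R}\ \ge\ \frac{2\Omega}{\pi}(1-\cos\alpha).
\end{equation}
The left side is positive for all $\theta$ with at most one exception.
\end{cor}

\begin{proof}
Let $T_\theta=\{\vp\in L:\ e^{2\kappa\cos(\vp-\theta)}|\Phi(\vp)|=|\Phi(\vp+\pi)|\}$. The set $S$ of the density $e^{\kappa\cos(\cdot-\theta)}\Phi$ has measure $(|L|-|T_\theta|)/2$. If $\theta\ne\theta'$, then $\cos(\vp-\theta)=\cos(\vp-\theta')$ on $T_\theta\cap T_{\theta'}$, so this intersection is finite. Thus only countably many $T_\theta$ have positive measure, and at most one has measure $|L|$. Now apply Theorem \ref{th:count}.
\end{proof}

\begin{prop}\label{prop:sharp}
The constant in (\ref{eq:main}) is optimal for every $\alpha\in(0,\pi/2]$.
\begin{itemize}
\item[i)] The minimal uncertainty state $\Phi=e^{\kappa\cos\vp}$ has $N_\theta(R)=2\Omega R/\pi+O(1)$ for every $\theta\ne\pi$.
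\item[ii)] For $\alpha<\pi/2$ there is a Lipschitz state, positive on $(-\alpha,\alpha)$ and zero elsewhere, with $N_\theta(R)/R\to\frac{2\Omega}{\pi}(1-\cos\alpha)$ for every $\theta$.
\end{itemize}
\end{prop}

\begin{proof}
We rescale $q$ so that $\Omega=1$.

i) Let $p=\kappa(e_0+e_\theta)\ne0$. The transform is $2\pi J_0\big((|q|^2-|p|^2-2iq\cdot p)^{1/2}\big)$. The zeros $\pm j_l$ of $J_0$ are real and simple, and $j_l=\pi l+O(1)$. So the transform vanishes exactly where $q\cdot p=0$ and $|q|^2=j_l^2+|p|^2$. This gives two nondegenerate zeros for each $l$.

ii) Take $\Phi$ even and smooth away from $0$ and $\pm\alpha$. Let it equal $1+|\vp|$ near $0$ and $(\alpha-|\vp|)_+^{100}$ near $\pm\alpha$. We count the vortices of $z=E(g\Phi)$ for an arbitrary smooth $g>0$. We have $z(-q)=\overline{z(q)}$, and the reflection $\vp\mapsto-\vp$ only changes $g$. It is therefore enough to find $(1-\cos\alpha)R/2\pi+o(R)$ vortices in the quadrant $0\le\vp\le\pi/2$. Fix a small $c>0$.

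Van der Corput's lemma gives $|E\Theta(q)|\le C|q|^{-1/2}\|\Theta\|_{W^{1,1}}$. Approximating $g\Phi$ in $W^{1,1}$ by smooth functions, we find that $r^{1/2}|z|\to\sqrt{2\pi}\,g\Phi$ uniformly on $0\le\vp\le\alpha-c$. This sector has no zeros with $r$ large.

For $\alpha-c\le\vp\le\pi/2$ put $d=\alpha-\vp$. Split $g\Phi$ into a part supported near $0$ and a part of class $C^{99}$. Integrate the first by parts on each side of $0$, and apply stationary phase \cite[Theorem 7.7.5]{Hor} to the second. Uniformly in $\vp$,
\[
z=e^{ir\cos\vp}\sum_{j=2}^{12}\frac{b_j(\vp)}{r^j}+\sqrt{\frac{2\pi}{r}}\,e^{i(r-\pi/4)}\sum_{j=0}^{11}\frac{D_j(g\,d_+^{100})}{r^j}+O(r^{-12}).
\]
Here the $b_j$ are smooth, $b_2=-2g(0)/\sin^2\vp$, and $D_j$ is a constant coefficient differential operator in $\vp$ of order $2j$, with $D_0=1$. The remainder has bounded second derivatives in $q$, so its gradient is $O(r^{-6})$ by interpolation.

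If $d\le r^{-1/4}$, the first term dominates and $z\ne0$ for large $r$. Otherwise the second sum is $g\,d^{100}(1+O(r^{-1}d^{-2}))$, so zeros can occur only where $r^{3/2}d^{100}\asymp1$. In that region the equation $z=0$ reads $G\in2\pi i\mathbb Z$, with
\[
G=\log\Big(\sqrt{\tfrac\pi2}\,\frac{g(\vp)}{g(0)}\,r^{3/2}d^{100}\sin^2\vp\Big)+i\Big(r(1-\cos\vp)-\frac\pi4\Big)+G_1,
\]
where $G_1$, $r\partial_rG_1$ and $\partial_\vp G_1$ tend to zero. Now $\partial_\vp\re G=-100/d+O(1)$ and $\partial_r\re G=O(1/r)$. Hence $\re G=0$ is a single curve $\vp(r)\to\alpha$, and $\vp'(r)=O(d/r)$. Along it, $\frac{d}{dr}\im G\to1-\cos\alpha$. So the distant zeros are nondegenerate and their number is as claimed.
\end{proof}

\subsection{The threshold for transforms without zeros}

By Corollary \ref{cor:count}, a state whose transform has no zeros cannot be square integrable. To find out how singular it must be we can no longer use (\ref{eq:far}). We use instead the fact that $SE(2)$ is the boundary of a tube in $\C^2$.

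\begin{lem}\label{lem:tube}
If $\B\Phi$ has no zeros, then $E\Phi(v)\ne0$ for $|\im v|\le\kappa$.
\end{lem}

\begin{proof}
There are no zeros with $|\im v|=\kappa$. So the zeros in the tube, if there are any, form a closed analytic curve in $\C^2$. The function $|e^{-v\cdot v}|=e^{|\im v|^2-|\re v|^2}$ attains a maximum on this curve, and is therefore constant on one of its irreducible components. That component is then compact, which is impossible.
\end{proof}

\begin{theo}\label{th:threshold}
Let $\Phi$ be a distribution on $S^1$ such that $\B\Phi$ vanishes nowhere on $SE(2)$. Then there is $c>0$ such that, for all large $M$,
\[
\sum_{|n|\le M}n^2|\hat\Phi(n)|^2\ge cM^2\qquad\text{and}\qquad\sum_{|n|\le M}|\hat\Phi(n)|^2\ge c\log M .
\]
In particular $\hat\Phi(n)$ is not $o(|n|^{-1/2})$.
\end{theo}

\begin{proof}
The second inequality follows from the first on dividing by $M^2$ and summing over dyadic $M$. Suppose that the first fails. Then, along a sequence $R\to\infty$,
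\begin{equation}\label{eq:small}
\sum_{|n|\le10R}n^2|\hat\Phi(n)|^2=o(R^2).
\end{equation}
All limits below are taken along this sequence or subsequences of it.

\emph{Step 1: the limiting phase.} By Lemma \ref{lem:tube}, $z=E\Phi=|z|e^{i\psi}$ on $\R^2$ with $\psi$ smooth. Put $\Psi_R(\xi)=(\psi(R\xi)-\psi(0))/R$, so that $\nabla\Psi_R=V_R$. Since $\mathrm{div}(|z|^2\nabla\psi)=0$, the maximum principle bounds the oscillation of $\Psi_R$ on a disc by its oscillation on any larger concentric circle. Averaging over such circles and using Lemma \ref{lem:speed},
\[
\limsup_{R}\ \operatorname*{osc}_{B(\xi,\rho)}\Psi_R\le\limsup_R\frac1\rho\int_{B(\xi,2\rho)}|V_R|\le8\pi\rho .
\]
So we may assume that $\Psi_R\to\Psi$ locally uniformly. The limit is $1$-Lipschitz, because its gradient is $V_\infty$, and $\Psi(0)=0$. It stays fixed from now on.

\emph{Step 2: angular derivatives are small.} The function $w(t,\vp)=t^{1/2}z(te_\vp)$ is holomorphic in $\re t>0$ and has no zeros with $|\im t|\le\kappa$. It solves
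\begin{equation}\label{eq:ode}
w_{tt}+w=f,\qquad f=-t^{-2}(w_{\vp\vp}+w/4).
\end{equation}
Let $f^*(r,\vp)$ be the maximum of $|f(t,\vp)|$ on the complex disc $|t-r|\le10$. Fix $0<\delta<1$, set $r=Rs$, and write $\langle F\rangle=\int_\delta^1\int_{S^1}F\,d\vp\,ds$. We claim that
\begin{equation}\label{eq:noise}
\big\langle|w_\vp/r|^2\big\rangle+\big\langle(f^*)^2\big\rangle\longrightarrow0 .
\end{equation}

We have $z(te_\vp)=2\pi\sum i^n\hat\Phi(n)J_n(t)e^{in\vp}$ and $|J_n(t)|\le|t/2|^{|n|}e^{|\im t|}/|n|!$. Hence the modes $|n|>10R$ contribute an exponentially small amount to (\ref{eq:noise}). By (\ref{eq:small}), the sum $\Phi_R$ of the other modes has $\|\Phi_R\|_{L^2}+\|\Phi_R'\|_{L^2}=o(R)$ and $\|\Phi_R''\|_{L^2}=o(R^2)$. Also $\partial_\vp E\Phi_R=E\Phi_R'$. Finally, (\ref{eq:AH}) and the mean value inequality for holomorphic functions give
\[
\int_{B_R}\ \sup_{v\in\C^2,\,|v|\le10}|E\Theta(q+v)|^2\,dq\le CR\,\|\Theta\|_{L^2}^2 .
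\]
Taking $\Theta=\Phi_R'$ and $\Theta=\Phi_R''+\Phi_R/4$ proves (\ref{eq:noise}).

\emph{Step 3: the mass in a sector.} Let $\eta(\vp)$ be smooth and real with $\eta\Phi\ne0$. Put $m=|w|^2+|w_r|^2$ and $A=A_R=\langle\eta^2m\rangle$. Choose a smooth $\zeta$ with $\Phi(\eta\zeta)\neq0$. Stationary phase, applied to the test function $\eta\zeta$ and its derivatives, gives
\[
\int\eta\zeta\,w\,d\vp=a_0e^{ir}+b_0e^{-ir}+O(1/r),\qquad a_0\ne0 .
\]
By the Cauchy--Schwarz inequality, $\liminf A>0$.

Next let $H(r)=\int\eta^2(m-|w_\vp|^2/r^2)\,d\vp$. By (\ref{eq:ode}) and an integration by parts,
\[
H'=\int\Big(\frac{4\eta\eta'\re(\bar w_rw_\vp)}{r^2}+\frac{2\eta^2|w_\vp|^2}{r^3}-\frac{\eta^2\re(\bar w_rw)}{2r^2}\Big)d\vp .
\]
So (\ref{eq:noise}) gives $\int_{\delta R}^R|H'|\,dr=o(A)$. Therefore, for each interval $I\subset(\delta,1)$,
\begin{equation}\label{eq:equi}
A^{-1}\langle1_I(s)\,\eta^2m\rangle\longrightarrow|I|/(1-\delta).
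\end{equation}

\emph{Step 4: the flux is comparable to the mass.} Let $W=\im(\bar ww_r)=|w|^2\psi_r$, so that $|W|\le m$. For small $\ep>0$ call $(r,\vp)$ good if $f^*\le\ep\sqrt m$ there. By (\ref{eq:noise}), the other points contribute $o(1)$ to $\langle m\rangle$.

At a good point, variation of constants in (\ref{eq:ode}) gives, for complex $|t|\le10$,
\[
w(r+t,\vp)=ae^{it}+be^{-it}+O(\ep\sqrt m),
\]
and the corresponding estimate for the derivative. Here $2(|a|^2+|b|^2)=m$ and $|a|^2-|b|^2=W$. The zeros of $ae^{it}+be^{-it}$ lie on the line $\im t=\frac12\log|a/b|$, at distance $\pi$ from one another. If $|\log|a/b||\le\min(\kappa,1)$ and $\ep$ is small, Rouch\'e's theorem produces a zero of $w$ with $|\im t|<\kappa$, which is excluded. Thus at good points
\begin{equation}\label{eq:good}
|W|\ge c_\kappa m,\qquad \frac1{2\pi}\int_r^{r+2\pi}W\psi_r\,dr\ge(1-C_\kappa\ep)\,|W(r,\vp)| .
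\end{equation}
The second inequality holds because $W\psi_r=W^2/|w|^2$, and the mean of $|ae^{it}+be^{-it}|^{-2}$ over a period is $\big||a|^2-|b|^2\big|^{-1}$.

\emph{Step 5: the flux follows rays of maximal slope.} Pass to a subsequence along which $A^{-1}\eta^2W\,ds\,d\vp\to\nu$ and $A^{-1}\eta^2|W|\,ds\,d\vp\to\mu$ as measures on $(\delta,1)\times S^1$. Then $|\nu|\le\mu$, and $\mu\ne0$ by (\ref{eq:equi}) and (\ref{eq:good}).

With $T=|w|^2\psi_\vp/r$, conservation of the current reads
\begin{equation}\label{eq:div}
\partial_sW+s^{-1}\partial_\vp T=0 ,
\end{equation}
and $\langle|\eta T|\rangle=o(A)$ by (\ref{eq:noise}). Let $\chi(s,\vp)\ge0$ be smooth with compact support. Testing (\ref{eq:div}) with $\chi\eta^2$ shows that $\partial_s\nu=0$. So $\nu=ds\otimes\nu_0$ for a signed measure $\nu_0$ carried by $\supp\eta$.

Now test (\ref{eq:div}) with $\chi\eta^2\Psi_R$. Since $\partial_s\Psi_R=\psi_r$ and $T\,\partial_\vp\Psi_R\ge0$,
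\[
\langle\chi\eta^2W\psi_r\rangle\le-\langle\Psi_R\,\chi_s\,\eta^2W\rangle+o(A).
\]
We have $W\psi_r\ge0$ everywhere, and $\chi$ varies by less than $\ep$ over one period in $r$ when $R$ is large. By (\ref{eq:good}), the left side is therefore at least $(1-C_\kappa\ep)\langle(\chi-\ep)_+\eta^2|W|\rangle-o(1)$. Divide by $A$, let $R\to\infty$ and then $\ep\to0$, and integrate by parts on each ray. This gives
\[
\int\chi\,d\mu\le\iint\chi\,\partial_s\Psi(se_\vp)\,ds\,d\nu_0(\vp)\le\int\chi\,d|\nu|\le\int\chi\,d\mu .
\]
So equality holds throughout. Hence $\nu_0\ne0$, and for $|\nu_0|$-almost every $\vp$
\begin{equation}\label{eq:ray}
\Psi(e_\vp)-\Psi(\delta e_\vp)=\pm(1-\delta),
\end{equation}
where the sign is that of $\nu_0$ at $\vp$.

\emph{Step 6: conclusion.} Take $\eta=1$. The flux $\int W\,d\vp$ through each circle is zero, so $\nu_0(S^1)=0$ and both signs occur in (\ref{eq:ray}). Letting $\delta\to0$, we see that $\Psi$ takes both values $1$ and $-1$ on the unit circle. Next let $\supp\eta$ shrink to a point $\vp\in\supp\Phi$, and let $\delta\to0$. This gives $|\Psi(e_\vp)|=1$.

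Since $\Psi$ is $1$-Lipschitz, any two points of the unit circle where it equals $1$ and $-1$ are antipodal. Therefore $\supp\Phi$ lies in a pair $\{\vp_0,\vp_0+\pi\}$. But then $|\hat\Phi(n)|=|p_1(n)+(-1)^np_2(n)|$ for two polynomials that are not both zero, and this contradicts (\ref{eq:small}).
\end{proof}

\subsection{A transform without zeros at the threshold}

\begin{theo}\label{th:example}
There is an absolute constant $\ep>0$ such that, for every $\kappa>0$ and all $b\ge b_0(\kappa)$, the $SE(2)$-Bargmann transform of
\[
\Phi(\vp)=e^{b\cos\vp}\big(|\sin\vp|^{-1/2}-\ep\big)
\]
has no zeros. This state belongs to weak $L^2$, hence to $L^p$ for all $p<2$, and $\hat\Phi(n)=O(|n|^{-1/2})$.
\end{theo}

Thus both orders of growth in Theorem \ref{th:threshold} are optimal. The proof uses the even entire function $U(s)=\Gamma(\frac34)(s/2)^{1/4}J_{-1/4}(s)$, which satisfies $U(0)=1$ and $sU''+\frac12U'+sU=0$. We need the following standard facts \cite[Chapters VII and XV]{Wat}.
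\begin{itemize}
\item[a)] The zeros $\pm s_j$ of $U$ are real and simple, and $(-1)^jU'(s_j)\asymp s_j^{-1/4}$. Since Bessel zeros increase with the order, $(j-\frac12)\pi<s_j<j\pi$.
\item[b)] Let $d(s)$ be the minimum of $1$ and the distance from $s\in\C$ to these zeros. Then $|U(s)|\asymp(1+|s|)^{-1/4}e^{|\im s|}d(s)$. Also $|J_0(s)|\le C(1+|s|)^{-1/2}e^{|\im s|}$.
\item[c)] As $\im t\to-\infty$, uniformly in $\re t$, we have $U(t)\sim c\,(it)^{-1/4}e^{it}$ with $c>0$, and $J_0(t)\sim(2\pi it)^{-1/2}e^{it}$. The powers are principal.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:example}]
The last sentence of the theorem follows from the form of the two singularities of $\Phi$. We prove that there are no zeros.

For $(x,y)\in\C^2$ let $\sigma$ and $s$ be defined by $\sigma+s=x$ and $\sigma s=-y^2/4$, with $\im\sigma\le\im s$. Put $r=\sigma-s$, so that $r^2=x^2+y^2$. In these parabolic coordinates $r(\Delta+1)=K_\sigma-K_s$, where $K_s=s\partial_s^2+\frac12\partial_s+s$. Hence $U(\sigma)U(s)$ is an entire solution of the Helmholtz equation, even in $y$ and equal to $U(x)$ on $y=0$. By Poisson's integral for $J_{-1/4}$, the function $E(|\sin\vp|^{-1/2})$ has the same Cauchy data on $y=0$, up to a factor $C_0>0$. Therefore
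\begin{equation}\label{eq:prod}
E\big(|\sin\vp|^{-1/2}-\ep\big)(x,y)=C_0\,U(\sigma)U(s)-2\pi\ep J_0(r).
\end{equation}
Multiplying the density by $e^{b\cos\vp}$ replaces $x$ with $x-ib$. It is thus enough to show that (\ref{eq:prod}) is nonzero when $|\im y|\le\kappa$ and $\beta=-\im x$ is large.

Suppose that it vanishes at such a point, with $\beta\ge\max(1,\kappa,\kappa^2)$. The constants below are absolute, and $o(1)$ refers to $\beta\to\infty$. Write $s=s'+i\tau$ and $y=y_1+iy_2$. If $\tau>0$, the imaginary part of $x=s-y^2/(4s)$ is
\begin{equation}\label{eq:im}
-\beta=\tau+\frac{\tau(y_1^2-y_2^2)-2s'y_1y_2}{4|s|^2}.
\end{equation}
The minimum of the right side over $y_1$ is $\tau-y_2^2/(4\tau)$. So in all cases $\tau\le\kappa^2/(4\beta)\le1$.

\emph{The root $s$ is close to a zero of $U$.} Taking the real part of $r^2=x^2+y^2$ gives $|x|\le|r|+3\beta$. Also $\beta=-\im r-2\tau\le|r|+2|\tau|$. Hence $|\sigma|$ and $|s|$ are at most $C(1+|r|)(1+|\tau|)$. Since $\im\sigma\le-\beta/2$, the vanishing of (\ref{eq:prod}) and b) give
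\[
d(s)\le C\ep\,\frac{(1+|\sigma|)^{1/4}(1+|s|)^{1/4}}{(1+|r|)^{1/2}}\,e^{2\tau}\le C\ep\,(1+|\tau|)^{1/2}e^{2\tau}\le C\ep .
\]
Using the symmetry $(x,y)\mapsto(-\bar x,-\bar y)$, we may assume that $s=s_j+\zeta$ with $s_j>0$ and $|\zeta|\le C\ep$.

\emph{The perturbation moves $s$ upwards.} We have $|y|^2=4|\sigma s|\ge2\beta$ and $|y_2|\le\kappa$, so $\arg y^2=o(1)$. It follows from $\sigma=-y^2/(4s)$ and $r=\sigma-s$ that $i\sigma$ and $ir$ both have argument $-\frac\pi2+O(\ep)+o(1)$. The imaginary parts of $\sigma$ and $r$ are $-\beta+O(\ep)$, so c) applies to both. By a), b) and Cauchy's estimates, $U(s)=U'(s_j)\zeta(1+O(\ep))$. The vanishing of (\ref{eq:prod}) then gives
\[
\zeta=c\,\ep\,\frac{(i\sigma)^{1/4}(ir)^{-1/2}e^{-is_j}}{U'(s_j)}\,\big(1+O(\ep)+o(1)\big),\qquad c>0 .
\]
So $\arg\zeta=j\pi-s_j+\frac\pi8+O(\ep)+o(1)$, and by a) the main term lies in $(\frac\pi8,\frac{5\pi}8)$. We now fix $\ep$ small. For large $\beta$ we obtain
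\begin{equation}\label{eq:up}
\tau=\im\zeta\ge c\,\ep\,|\sigma s|^{1/4}|r|^{-1/2}>0 .
\end{equation}

\emph{The displacement is too large.} Let $\rho=|y|/(2|s|)$, so that $|\sigma|=\rho^2|s|$. For large $\beta$ we have $y_1^2-y_2^2\ge|y|^2/2$, and (\ref{eq:im}) gives $\beta+\tau\rho^2/2\le\kappa\rho$. Thus $\rho\ge\beta/\kappa\ge1$ and $\tau\le2\kappa/\rho$. On the other hand $|r|\le2\rho^2|s|$, so (\ref{eq:up}) gives $\tau\ge c\ep\rho^{-1/2}$. Together these imply $\beta\le\kappa\rho\le C\kappa^3/\ep^2$, which is false for large $\beta$.
\end{proof}

The correction $-\ep$ is needed. Without it, (\ref{eq:prod}) vanishes on the parabolas $x=s_j-y^2/(4s_j)$, and these meet every tube.

\section{The model for activated regions}\label{sec:model}

The cortical model of \cite{BCSS} is built on $F=\B e^{i\phi}$, where the real phase satisfies $\phi(\vp+\pi)=-\phi(\vp)$. There $\phi$ is a white noise. Our bounds apply when it is replaced by an arbitrary measurable function. Since $|e^{i\phi}|=1$, the set $S$ of $e^{\kappa\cos(\cdot-\theta)}e^{i\phi}$ is a half circle for every $\theta$, and Theorem \ref{th:count} leaves no exceptional orientation.

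\begin{cor}
For every measurable phase $\phi$ and every $\theta$, the function $F(\cdot,\theta)$ has at least $(2/\pi-o(1))\Omega R$ vortices in $B_R$, counted with multiplicity.
\end{cor}

The orientation preference map of the model is obtained from the activity maps by a vector sum. It equals $\frac12\arg E(e^{2i\vp+i\phi(\vp)})(\Omega q)$, and it is undefined at the zeros of this wave. The density has constant modulus, so $S$ is empty and Theorem \ref{th:count} gives no information. When $e^{i\phi}$ is smooth, a flux argument yields the same constant.

\begin{prop}
Let $\Phi$ be smooth and nowhere zero, with $|\Phi(\vp)|=|\Phi(\vp+\pi)|$ for all $\vp$. Then $z=E\Phi$ has at least $2R/\pi-O(1)$ distinct zeros in $B_R$.
\end{prop}

\begin{proof}
The two coefficients in (\ref{eq:P}) have the same modulus and the same winding number. So $P=g(\vp)\cos(r+\beta(\vp))$, with $g$ and $\beta$ smooth and periodic, $g$ nowhere zero and $\beta$ real. Write $z=G(u+iv)$, with $G=r^{-1/2}g$ and $u,v$ real. By stationary phase, $u-\cos(r+\beta)$ and $v$ are $O(1/r)$, together with their gradients.

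For each large integer $l$, the function $u$ therefore vanishes on a smooth closed curve $\Gamma_l$ near $r=(l+\frac12)\pi-\beta(\vp)$. The normal component of the current on $\Gamma_l$ is
\[
\im(\bar z\,\partial_nz)=-|G|^2\,v\,\big(\partial_nu-v\im(\partial_nG/G)\big).
\]
The last factor is $\pm1+O(1/r)$, and the total flux through $\Gamma_l$ is zero. So $v$ either vanishes identically on $\Gamma_l$ or takes both signs there. In both cases $\Gamma_l$ contains at least two zeros of $z$.
\end{proof}

\section{Conclusions}

The $SE(2)$-Bargmann transform inherits its complex structure from the classical one, but the two differ in their zeros. For every nonzero square integrable state, at all orientations except possibly one, the number of vortices grows at least linearly. Outside a countable set of orientations the optimal rate is $\frac{2\Omega}{\pi}(1-\cos\alpha)$, and at full aperture the minimal uncertainty state attains it. Transforms without zeros first appear at Fourier coefficients of size $|n|^{-1/2}$, where the squared norm of the state diverges logarithmically.

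Two questions are not settled here. We do not know whether a linear lower bound holds for $E\Phi$ for every nonzero $\Phi\in L^2(S^1)$ with $|\Phi(\vp)|=|\Phi(\vp+\pi)|$; this includes orientation maps with rough phases. We also do not know whether Theorem \ref{th:threshold} remains true when zeros are excluded at a single orientation only, since its proof uses the whole tube.

\end{document}
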